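# Optimal Progressive Sampling with Unknown Run Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric progressive sampling costs at most a constant multiple of one run on the smallest sufficient training set, provided that run time is polynomial and convergence is detected correctly. We determine how small that multiple can be made when the run-time function is unknown, grows at least linearly, and has degree at most $c$. We retain the assumption of correct detection and give bounds asymptotic in $c$. If every run must be completed, the best multiple is $(1+o(1))\,c/\ln c$. If runs may be cut off, it is $k+2\sqrt k+o(\sqrt k)$ for deterministic samplers and $k+\sqrt{2k}+o(\sqrt k)$ for randomized ones, where $k=\log_2 c$. We then remove the assumption of polynomial growth. For any nondecreasing worst-case run time, and for every $\delta\in(0,1)$ at once, one sampler costs at most $(1+\varepsilon)\log_2(1/\delta)+O(1/\varepsilon)$ runs on a sample $1+\delta$ times larger than necessary, plus the cost of doubling up to the necessary size.

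## 1 Introduction

A progressive sampler must guard against two kinds of waste. Small steps spend time on many samples that prove insufficient. Large steps risk a sample that is far more expensive than necessary. The right balance depends on how run time grows with sample size, which is seldom known beforehand.

Let $f(n)$ be the run time on $n$ instances, and let $n_{min}$ be the smallest sufficient sample size. Provost, Jensen and Oates [8, Theorem 1] prove that a geometric schedule costs $O(f(n_{min}))$ when $f$ is polynomial and at least linear, and convergence is detected correctly in time $O(f(n))$. The hidden constant depends on $f$. For doubling and $f(n)=n^c$, it is at least $2^c$.

In this paper we take up three questions left by that theorem.

1. How small can the constant be if every run is completed?
2. How small can it be if runs may be cut off?
3. What can be guaranteed without a polynomial bound on $f$?

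Two earlier results bear directly on these questions. When $f$ is known, the problem is *online bidding*, whose optimal deterministic and randomized ratios are $4$ and $e$ [4]. When run times are unknown, Streeter and Smith [10] combine bisection with time limits. They obtain ratio $O(\Delta\log U)$ for $U$ candidate thresholds, where $\Delta$ measures how far the run times are from unimodal. The use of cutoffs to reach logarithmic overhead is their idea. Their bound is stated up to constant factors and grows with the number of candidates. Our bounds involve no such number, and they settle both the leading term and the next one (Table 1).

| Samplers | Best ratio to $f(n_{min})$ |
|---|---|
| No cutoffs, deterministic or randomized | $(1+o(1))\,c/\ln c$ |
| Cutoffs, deterministic | $k+2\sqrt k+o(\sqrt k)$ |
| Cutoffs, randomized | $k+\sqrt{2k}+o(\sqrt k)$ |

Table 1: Optimal ratios for unknown run times that are at least linear and of degree at most $c$, given correct convergence detection. Here $k=\log_2c\to\infty$.

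We first establish the entries of the table. We then give a sampler that needs no bound on the degree. Finally, we show that our deterministic samplers can also be made to approach ratio $4$ on smooth run times, without being told $f$.

## 2 Progressive sampling with cutoffs

**Definition 1** *A* problem *consists of a positive integer $n_{min}$ and a positive nondecreasing function $f$ on the positive integers. A* call *$(n,t)$, with cutoff $t\in(0,\infty]$, runs induction and convergence detection on $n$ instances. This work takes positive time at most $f(n)$. If it takes less than $t$, the call* finishes, *costs that time, and reports whether $n\ge n_{min}$. Otherwise the call is* stopped, *costs $t$, and its work is lost. Run times are* exact *if the work always takes time $f(n)$.*

A sampler sees only the outcomes and costs of its calls. It halts at the first report of convergence, and its cost is infinite if it never halts. If only $N\ge n_{min}$ instances exist, larger calls can be run on all $N$ without harming the upper bounds of Theorems 1, 3 and 4. For real $x$, we write $f(x)$ for $f(\lfloor x\rfloor)$.

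**Definition 2** *The class $\mathcal F_c$ contains the functions for which $f(n)/n$ is nondecreasing and $f(n)/n^c$ is nonincreasing. The* ratio *of a sampler on $\mathcal F_c$ is the supremum of its expected cost divided by $f(n_{min})$, over all problems with $f\in\mathcal F_c$ and exact run times.*

The problem is fixed before the sampler's random choices. The class includes run times that steepen abruptly, as they may when a sample outgrows main memory.

Our samplers begin with the call $(1,\infty)$ and keep three records:

- $a$, the largest size that has finished without convergence;
- $\ell(n)$, the longest time spent so far on one call of size at most $n$;
- the *price* $L=\ell(a)$.

None of these decreases over time. Always $\ell(n)\le f(n)$, and hence $L\le f(n_{min})$.

For $t>L$, the operation $\mathrm{Test}(n,t)$ answers "finished" for free if $n\le a$, and "stopped" for free if $\ell(n)\ge t$. Otherwise it makes the call $(n,t)$. It costs at most $t$ and leaves $L<t$. A stopped test leaves $\ell(n)\ge t$ and does not change the price. A test that finishes without convergence leaves $a\ge n$ and costs at most the new price.

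A size $b$ has *depth* $s$ if $b-a\le\lceil 2^{-s}a\rceil$. This property persists as $a$ grows. Dividing the gap $b-a$ by an integer $q$, rounding up, adds $\log_2q$ to the depth. Since $a+1\le n_{min}$,

$$b\text{ has depth }\log_2(1/\delta)\quad\Longrightarrow\quad b\le(1+\delta)n_{min}.\tag{1}$$

## 3 Determining the best ratio

We begin with samplers that complete every run. We then prove lower bounds for samplers with cutoffs and construct samplers that meet them.

### 3.1 How efficient are schedules without cutoffs?

Consider the geometric schedule $n_0=1$, $n_{i+1}=\lceil(1+\delta)n_i\rceil$. Its final size is at most $(1+\delta)n_{min}$. If $f(n)/n$ is nondecreasing, summing a geometric series bounds its cost by

$$(1+1/\delta)\,f(n_{min})+f((1+\delta)n_{min}).\tag{2}$$

To first order, neither adaptation nor randomization does better.

**Theorem 1** *Among deterministic or randomized samplers that use only infinite cutoffs, the best ratio on $\mathcal F_c$ is $(1+o(1))\,c/\ln c$.*

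**Proof:** By (2), a geometric schedule has ratio at most $1+1/\delta+e^{\delta c}$. Taking $\delta=(\ln c-2\ln\ln c)/c$ gives the upper bound.

Conversely, suppose a sampler has ratio $R\le c$. Put $\lambda=(c\ln c)^{1/(c-1)}$, $x_0=1$ and $x_{i+1}=\lceil\lambda x_i\rceil$. Let problem $i$ have $n_{min}=x_i$ and
$$f(n)=n\max\{1,(n/x_i)^{c-1}\}.$$
Until it calls a size at least $x_i$, the sampler sees only linear run times without convergence. On problem $i$, a size at least $x_{i+1}$ costs at least $x_i\,c\ln c$. By Markov's inequality, the first size at least $x_i$ therefore lies in $[x_i,x_{i+1})$ with probability at least $1-1/\ln c$.

For $i<r$, these calls are distinct and are also made on problem $r$. Thus $Rx_r\ge(1-1/\ln c)\sum_{i<r}x_i$. Letting $r\to\infty$ gives
$$R\ge\frac{1-1/\ln c}{\lambda-1}=(1-o(1))\frac{c}{\ln c}.\qquad\square$$

### 3.2 What cutoffs cannot achieve

Locating a steep rise in run time takes about $k$ calls. Checking whether the rise exceeds a factor $H$ costs as much as $H$ further calls. If the rise is only slightly greater than $H$, and convergence lies beyond it, the search was wasted. At the new price that waste is worth $k/H$ calls. The second terms in Table 1 come from balancing $H$ against $k/H$.

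**Theorem 2** *Let $k=\log_2c$. On $\mathcal F_c$, every deterministic sampler has ratio at least $k+2\sqrt k-O(\log k)$. Every randomized sampler has ratio at least $k+\sqrt{2k}-O(\log k)$.*

**Proof:** We may assume that $k$ is large and that the ratio $R$ is at most $3k/2$. Set
$$R'=(1+1/k)R\le2k,\quad K=4k,\quad T=\lfloor k\rfloor,\quad m=\left\lfloor\log_2\frac{c}{20k^3}\right\rfloor=k-O(\log k).$$

*The problems.* Take any integer $X\ge c$, and let $w=\lceil2KX/(c-1)\rceil\le20kX/c$. Starting at $X$, lay out $T$ consecutive blocks. Each block has $2^m$ cells, and each cell has $w$ consecutive sizes. All these sizes are at most $(1+1/k)X$.

Write $g(n)=f(n)/n$. Say that $g$ *climbs* from $x$ while $g(n)=g(x)(n/x)^{c-1}$. By Bernoulli's inequality, climbing from the start of one cell to the start of the next multiplies $g$ by at least $K$.

Choose a cell $J_i$ in each block $i$, and factors $\rho_i\in[1,K)$. Let $p_1=1$ and $p_{i+1}=\rho_ip_i$. In problem $I_i$, the function $g$ starts at $1$ and is constant except as follows.

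- For each $h<i$, it climbs from the start of $J_h$ until it reaches $p_{h+1}$.
- From the start of $J_i$, it climbs forever.

The first size in $J_i$ is $n_{min}$. Then $f\in\mathcal F_c$, and the expected cost on $I_i$ is at most $R'p_iX$.

*A bound for fixed random choices.* A call $(n,t)$ is *$i$-relevant* if $n$ lies in or beyond block $i$ and $t>p_in$. On $I_i$, each such call costs at least $p_iX$. The outcomes of other calls do not depend on $J_i$.

Consider the $i$-relevant calls on $I_i$ that precede the first $i$-relevant call in $J_i$. Let $N_i$ be the smaller of $m$ and their number. Let $H_ip_iX$ be the largest cutoff among those to the right of $J_i$, with $H_i=1$ if there are none. Call the run *exceptional* if one of these cutoffs exceeds $Kp_iX$, or if no $i$-relevant call ever falls in $J_i$. In that case set $N_i=m$ and $H_i=K$. An exceptional run either never halts or spends at least $Kp_iX$ on one $i$-relevant call.

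In any other run, each call under consideration has one of two outcomes. To the left of $J_i$, it finishes at cost $p_in$ without convergence. To the right, it is stopped. Fix the parameters of the earlier blocks. For each $r<m$, at most $2^r$ choices of $J_i$ then give $N_i=r$. Hence some choice gives $N_i=m$, and a uniform choice gives
$$\mathbb E[m-N_i]\le\sum_{r<m}(m-r)2^{r-m}\le2.$$

We claim that

$$\frac{\text{cost on }I_i}{p_iX}\ \ge\ \min\{K,\ N_i+H_i-1\}+\frac{N_{i-1}}{\rho_{i-1}}\,\mathbf 1[H_{i-1}\le\rho_{i-1}],\tag{3}$$

where the last term is absent for $i=1$. The first term counts $i$-relevant calls. For the second, suppose $H_{i-1}\le\rho_{i-1}$. The runs on $I_{i-1}$ and $I_i$ then agree until the first $(i-1)$-relevant call in $J_{i-1}$, because the earlier relevant calls to its right have cutoffs at most $p_iX$ and are stopped in both. The $N_{i-1}$ counted calls each cost at least $p_{i-1}X$, and none is $i$-relevant. This proves (3).

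*Deterministic samplers.* Choose each $J_i$ in turn so that $N_i=m$. By (3) and $R'\le2k$ we have $H_i<K$, so we may take $\rho_i=H_i$. Then
$$R'\ge m-1+H_i+m/H_{i-1}\qquad(2\le i\le T).$$
Averaging over $i$ and using $H+m/H\ge2\sqrt m$ gives $R'\ge m+2\sqrt m-O(1)$.

*Randomized samplers.* Following Yao's method [11], choose the problems at random. Let $z=\sqrt{2m}$. Independently, take each $J_i$ uniform and $\rho_i=\max\{1,\xi_i\}$, where $\xi_i$ has density $x/m$ on $[0,z]$. The factor $\rho_i$ is independent of $(N_i,H_i)$, and for $H\ge1$,
$$\mathbb E\big[\mathbf 1[H\le\rho_i]/\rho_i\big]\ge\frac{z-\min\{H,z\}}{m}.$$
Put $h_i=\mathbb E\min\{H_i,z\}$. Since $K\ge m+z$, taking expectations in (3) gives
$$R'\ge(m-3+h_i)+(z-h_{i-1}-2z/m).$$
On averaging over $2\le i\le T$, the $h_i$ telescope, leaving $R'\ge m+\sqrt{2m}-O(1)$.

Both claims follow from $R=R'-O(1)$ and $m=k-O(\log k)$. $\square$

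Because $X$ is arbitrary, the bounds hold even if $n_{min}$ is required to be large.

### 3.3 Searching with tight cutoffs

To meet these bounds, most cutoffs must barely exceed the price. A small rise in price can then invalidate recent progress. We limit the damage by using larger cutoffs at widely spaced steps.

Fix an integer $M\ge2$ and let $q=2^M-1$. The operation $\mathrm{Split}(b,t)$ forms the sizes $a+\lceil i(b-a)/q\rceil$ for $1\le i\le q$. It performs binary search on them, moving right after a finished test and left after a stopped one. This takes $M$ tests with cutoff $t$. Unless convergence is reported, there are two outcomes.

- If all tests finish, the split *fails*. Then $a=b$, and the cost is at most $M$ times the new price.
- Otherwise it returns the smallest stopped size $b'$. Then $\ell(b')\ge t$, and $b'$ is deeper than $b$ by $\log_2q$.

A *counter* has a slack $\theta\le1/M$, a limit $r_{max}<2^M$, and a base size. It keeps a count $r$, initially zero, and a stack with one entry for each 1-bit of $r$. The entry for bit $i$ has *rank* $i$, and the lowest rank is on top. Each entry holds a size. Let $b$ be the top size, or the base size if the stack is empty. One *step* proceeds as follows.

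- If $r<r_{max}$, let $2^i$ be the largest power of two dividing $r+1$, and run $\mathrm{Split}(b,(1+2^i\theta)L)$. On success, replace the entries of rank below $i$ by one entry of rank $i$ holding the returned size, and increment $r$.
- If $r=r_{max}$, run $\mathrm{Test}(b,\infty)$. The step fails unless it reports convergence.
- After a failed step, pop the top entry, if any, and clear its bit in $r$.

At count $r$, the top size is deeper than the base by $r\log_2q$.

**Lemma 1** *Let $A=Mr_{max}(1+\theta M)$ and $W=4M^2/\theta$, and let $L_0$ be the price when the counter starts. Leave out failed steps on an empty stack. Between steps, the counter's total cost is at most*
$$AL+W(L-L_0).$$
*If $r<r_{max}$, the same quantity also covers the next step, whatever its outcome.*

**Proof:** Let each entry own the step that created it and the steps owned by the entries it replaced. The stack then owns one step for each count $1,\dots,r$. Over these counts, each of at most $M$ ranks contributes at most $r$ to the sum of the factors $2^i$. These steps therefore cost at most $Mr(1+\theta M)L$. Replacing $r$ by $r+1$ covers the next split. This accounts for $AL$.

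Now consider a popped entry of rank $i$. Let $P$ be the price just before the step that created it, and $P'$ the price when it is popped. By the same calculation, its steps cost at most $2M2^iP$. The failed step costs at most $MP'$. The entry's size has now finished, so $P'\ge(1+2^i\theta)P$. Hence
$$2M2^iP+MP'\le\frac{4M}{\theta}(P'-P).$$
Two entries of one rank never coexist. For each rank, the intervals $(P,P')$ are therefore disjoint subintervals of $[L_0,L]$. Summing over at most $M$ ranks gives $W(L-L_0)$. $\square$

### 3.4 The optimality of audited search

We now replace the factor $1+1/\delta$ in (2) by essentially its logarithm.

**Theorem 3** *Let $0<\delta\le1/4$ and $k=\log_2(1/\delta)$. There is a deterministic sampler, depending only on $\delta$, whose cost on every problem with $f(n)/n$ nondecreasing is at most*
$$\Big(k+2\sqrt k+O(k^{2/5}\log^3k)\Big)f(n_{min})+f((1+\delta)n_{min}).$$
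*For exact run times, a randomized sampler meets this bound in expectation with $\sqrt{2k}$ in place of $2\sqrt k$.*

For $f\in\mathcal F_c$ and $\delta=1/c$, the last term is at most $e\,f(n_{min})$. Theorems 2 and 3 therefore give the last two rows of Table 1.

**Proof:** For bounded $k$, use (2). For large $k$, let $M=\lceil\log_2k\rceil$. Choose a power of two $r_1$ with $k^{4/5}\le Mr_1<2k^{4/5}$, and set
$$r_2=\lceil k/\log_2q\rceil-r_1,\quad\theta_1=4M^2k^{-2/5},\quad\theta_2=8M^2k^{-4/5},\quad\gamma=4k^{-1/5}.$$
Let $A_j,W_j$ be the constants of Lemma 1 for slack $\theta_j$ and limit $r_j$. Then $W_1=k^{2/5}$, $W_2=k^{4/5}/2$, and $k^{4/5}\le A_1=O(k^{4/5})$. Since $\log_2q\ge M-2/k$,
$$Q:=A_1+A_2+W_1=k+O(k^{2/5}\log^3k).$$

The sampler is shown in Figure 1. The deterministic version takes $H=\sqrt k$. The randomized version draws $H$ afresh in each round, uniformly from $(1,1+\sqrt{2k}]$.

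```
repeat                                                    (one round)
    run a counter with slack θ1 and limit r1 until its count is r1,
        using the current value of 2a as base when its stack is empty
    b* ← the size in its only entry
    choose H;  L* ← L
    if Test(b*, H·L) finishes, begin the next round       (first audit)
    start a counter with slack θ2, limit r2 and base b*
    while a < b*
        if L ≥ (1+γ)·L*                                   (later audit)
            if Test(b*, k^(3/5)·L) finishes, begin the next round
            L* ← L
        take one step of the counter
```

Figure 1: Audited search

The sampler halts. Indeed, $a$ can increase only finitely often. While $a$ is constant, only entries holding $a$ can be popped, and all new entries exceed $a$. The second counter therefore reaches its limit, and the call without a cutoff either halts the sampler or increases $a$.

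Set aside the initial call and the first counters' failed steps on an empty stack. Each such step doubles $a$ and costs at most $Mf(a)$, for the new $a$. Together they cost $O(M)f(n_{min})$.

*The cost within a round.* Let $P$ be the price before the last step of the first counter. That counter costs at most $(A_1+W_1)P$ and leaves
$$\ell(b^*)\ge r_1\theta_1P\ge k^{2/5}P.\tag{4}$$

Let $L_1\ge P$ be the price at the first audit. A later audit costs at most
$$k^{3/5}L\le\frac{2k^{3/5}}{\gamma}(L-L^*)=\tfrac12k^{4/5}(L-L^*),$$
and these bounds telescope. By Lemma 1, whenever the price between actions is $L$, the cost of the round apart from its first audit is at most
$$(A_1+W_1)L_1+A_2L+k^{4/5}(L-L_1)\le QL.\tag{5}$$
The inequality uses $A_1\ge k^{4/5}$: the savings from running the first counter at a lower price pay for later setbacks. The bound also covers the next action if that is a split or a later audit.

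*The last round.* A round is last exactly when its first counter reports convergence or produces $b^*\ge n_{min}$. This is decided before $H$ is drawn. A call without a cutoff is made at depth $k$, so by (1) it costs at most $f((1+\delta)n_{min})$. By Lemma 1 and (5), the last round costs at most
$$(Q+H)f(n_{min})+f((1+\delta)n_{min}).\tag{6}$$

*Earlier rounds.* Such a round ends with $a=b^*$. Let $F=\ell(b^*)$ be its final price. If the first audit finishes, (4) shows that the round costs $O(k^{2/5})F$.

Otherwise, let $L^*$ be the price at the last stopped audit. Every subsequent step begins at a price below $(1+\gamma)L^*$. The first audit, a final call without a cutoff, and a finishing audit each cost at most $F$. By (5), the round costs at most $Q(1+\gamma)L^*+3F$. If the last stopped audit is a later audit, then $L^*\le k^{-3/5}F$. If it is the first audit, then $L^*=L_1$ and $HL_1\le F$. In every case, the round costs at most
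$$O(k^{2/5})F+Q(1+\gamma)L_1\,\mathbf 1[HL_1\le F].\tag{7}$$

For $H=\sqrt k$, this is at most $(\sqrt k+O(k^{2/5}))F$. For random $H$ and exact run times, $F=f(b^*)$ is fixed before $H$ is drawn. The event in (7) then has conditional probability at most $F/(L_1\sqrt{2k})$. The conditional expectation of (7) is thus at most $(\sqrt{k/2}+O(k^{2/5}))F$.

By (4), successive values of $F$ grow by a factor of at least $k^{2/5}$. Their sum is therefore at most $(1+O(k^{-2/5}))f(n_{min})$. Adding (6), with $H=\sqrt k$ or $\mathbb EH=1+\sqrt{k/2}$, proves both bounds. $\square$

## 4 Adapting to the run time

Audited search needs $\delta$ in advance, and so in effect needs the degree. In this section we remove that requirement and then consider smooth run times.

### 4.1 Doing without a polynomial bound

Let
$$D=\sum_{i=0}^{\lfloor\log_2n_{min}\rfloor}f(n_{min}/2^i)$$
be the cost of doubling up to $n_{min}$. If $f(n)/n$ is nondecreasing, then $D\le2f(n_{min})$.

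**Theorem 4** *For each $\varepsilon\in(0,1]$ there is a deterministic sampler, depending only on $\varepsilon$, with the following property. For every problem and every $\delta\in(0,1)$, its cost is at most*
$$\Big((1+\varepsilon)\log_2\frac1\delta+O(1/\varepsilon)\Big)f((1+\delta)n_{min})+D.$$
*The implied constant is absolute.*

Taking $\delta=1/2$ recovers the $O(f(n_{min}))$ guarantee of [8] for every nondecreasing worst-case run time $f=\Theta(n^c)$ with $c>0$. Taking $\delta=1/(2n_{min})$ gives cost $((1+\varepsilon)\log_2n_{min}+O(1/\varepsilon))f(n_{min})$ whenever $f(n)/n$ is nondecreasing, however fast $f$ grows.

**Proof:** We first describe an operation $\mathrm{Narrow}(b,\tau,m)$, used when $L<\tau\le4L$ and $\ell(b)\ge\tau$. It repeats *passes* until $m$ of them have succeeded, and then returns $b$.

A pass sets $\sigma=\min\{\tau,(1+1/m)L\}$ and $b'=b$. It tests the midpoint $\lceil(a+b')/2\rceil$ with cutoff $\sigma$, moving $b'$ there if the test is stopped, and does this $m$ times. It then runs $\mathrm{Test}(b',\tau)$. If that test is stopped, the pass succeeds and $b$ becomes $b'$, gaining depth $m$.

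A pass begun at price $L$ costs at most $(m+5)L$. A failed pass must have $\sigma<\tau$, since $\ell(b')\ge\sigma$. It therefore raises the price by at least $L/m$. Put $E=m(m+5)$. If the price has moved from $L_0$ to $L$, then
$$\text{failed passes cost at most }E(L-L_0),\quad\text{and the others at most }EL.\tag{8}$$
The others include a pass interrupted by convergence. Since $L<\tau\le4L_0$, the operation terminates and costs at most $7EL_0$.

Now let $B\ge1000$ be a sufficiently large constant multiple of $1/\varepsilon$, and let $C_d=1.1^dB$. Let $m_d$ be the largest integer with
$$E_d:=m_d(m_d+5)\le(0.1-44/B)C_d,$$
and put $s_d=\sum_{i<d}m_i^2$. Summing geometric series gives
$$s_d\ge(1-440/B)(C_d-B)-O(\sqrt{C_d}).$$
Because $m_d\le\sqrt{C_d}\le C_d/B+B$, our choice of $B$ ensures that
$$(1+44/B)C_d+6m_d\le(1+\varepsilon)s_d+O(1/\varepsilon).\tag{9}$$

The sampler is shown in Figure 2. Its size $b_j$ has depth $s_j$.

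```
d ← 0
repeat                                                    (one iteration)
    Z ← C[d]·L;  τ ← 4L
    if d = 0
        repeat Test(2a, τ) until it is stopped
        b[0] ← 2a
    for j = 1, ..., d                                     (audits)
        if Test(b[j], 4Z/C[j-1]) finishes
            d ← j-1;  begin the next iteration
    b[d+1] ← Narrow(b[d], τ, m[d]);  d ← d+1
```

Figure 2: Progressive sampling without a degree bound

The sampler halts. Otherwise $a$ would eventually be constant and $d$ would grow without bound. The cutoff for auditing $b_1>a$ would then exceed $f(b_1)$, a contradiction.

Set aside the initial call and the doubling tests that finish without convergence. Their sizes at least double each time, so they cost at most $D$. Let $S$ be all other cost so far. We prove two claims by induction over the iterations.

- (i) Each iteration starts with $S\le Z$ and keeps $S\le2Z$ throughout.
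- (ii) At all times, $S\le C_{j-1}\,\ell(b_j)$ for $1\le j\le d$.

Suppose an iteration starts with $S\le Z$. Its audits, or its last doubling test, cost at most $\sum_{j\ge0}4Z/C_j=44Z/B$. Its narrowing costs at most $0.7Z$. Hence $S\le2Z$ throughout.

When the iteration ends, every retained or new $b_j$ with $j\ge1$ has $\ell(b_j)\ge4Z/C_{j-1}$. This gives (ii) from the end of the audits onward. Moreover, the next value of $Z$ is at most $4.4Z$, since each test leaves the price below its cutoff. During the next iteration's audits, therefore,
$$S\le2Z+(44/B)(4.4Z)\le4Z\le C_{j-1}\,\ell(b_j),$$
so (ii) holds there too.

It remains to check the start of the next iteration. If audit $j$ finishes, (ii) gives $S\le C_{j-1}L$, as required. If instead the narrowing is completed, let $L_0$ be the price at the start of the iteration. By (8) and $E_d\le C_d$,
$$S\le(1+44/B)C_dL_0+E_d(L-L_0)+E_dL\le C_{d+1}L.$$
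This completes the induction.

Fix $\delta$, and put $k=\log_2(1/\delta)$ and $Y=f((1+\delta)n_{min})$. Consider the moment of halting.

If $k\le s_d$, take the least $j$ with $s_j\ge k$. By (1) and (ii), $S\le C_{j-1}Y$. Since $s_{j-1}<k$, the bound follows from (9).

If $k>s_d$, let $i<m_d$ be the number of successful passes in the current iteration. When $k\le s_d+im_d$, the size held by Narrow has depth $k$. Then $Y\ge\tau=4Z/C_d$, so $S\le2Z\le C_dY$. When $k>s_d+im_d$, we charge failed passes as above and obtain
$$S\le\big((1+44/B)C_d+(i+1)(m_d+5)\big)L\le\big((1+44/B)C_d+6m_d+im_d\big)Y.$$
In both cases, (9) gives the result. $\square$

The order $1/\varepsilon$ cannot be improved for deterministic samplers. Suppose that a number $\beta$ could replace the term $O(1/\varepsilon)$. Apply the resulting bound on $\mathcal F_c$ with $\log_2c=1/\varepsilon^2$ and $\delta=\varepsilon^2/c$. Theorem 2 then forces $\beta\ge(1-o(1))/\varepsilon$ as $\varepsilon\to0$.

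### 4.2 Smooth run times

Provost, Jensen and Oates suggest estimating the run-time exponent during sampling [8, section 5.2]. Cutoffs make it safe to act on such an estimate. Recall that $f$ is *regularly varying* with index $\alpha$ if $f(\lambda n)/f(n)\to\lambda^\alpha$ for every $\lambda>0$. Polynomials and $n^\alpha\log n$ are examples.

**Theorem 5** *Either deterministic sampler of Theorems 3 and 4 can be modified, at an extra cost of at most $9f(n_{min})$ on every problem, so that the following also holds. For each fixed, regularly varying $f$ of index $\alpha\ge1$, with exact run times, the cost is at most $(4+o(1))f(n_{min})$ as $n_{min}\to\infty$. The sampler is told neither $f$ nor $\alpha$.*

**Proof:** Keep a pair $(n,y)$, the size and time of a finished call, beginning with the initial call. For each pair, make one trial call
$$\big(\lceil2^{1/\hat\alpha}n\rceil,\ 3y\big),\qquad\hat\alpha=\max\{1,\ \ln y/\ln(n+1)\}.$$
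If the trial finishes with time at least $1.5y$, it supplies the next pair. Otherwise resume the original sampler, which ignores the trials, until it finishes a call with time at least $1.5y$. That call supplies the next pair. Any report of convergence halts the whole procedure.

The values of $y$ grow by factors of at least $1.5$ and never exceed $f(n_{min})$. The trials therefore cost at most $9f(n_{min})$.

Now let $f$ be regularly varying, and consider the run in which convergence is never reported. The original sampler halts for every finite $n_{min}$, so this run produces pairs with $n\to\infty$. Regular variation gives $\ln f(n)/\ln n\to\alpha$, and hence $\hat\alpha\to\alpha$. By monotonicity, the run time at the trial size is $(2+o(1))y$. After a fixed initial cost, every trial thus supplies the next pair. For large $n_{min}$, the last trial costs at most $(2+o(1))f(n_{min})$, and the trials together cost $2+o(1)$ times the last. $\square$

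## 5 Other related work

The argument for geometric schedules in [8] follows Korf's analysis of iterative deepening [5]. Schönenberger and Beyer [9] optimize multiplicative schedules for an unknown threshold under linear costs. Basiak et al. [1] determine the tradeoff between the expected and worst-case ratios of online bidding. In both of these recent papers, the cost of a trial is known before it is made.

Charikar et al. [3] study competitive query strategies with known prices, including search in a sorted array. Nadimpalli, Qiao and Rubinfeld [7] study unknown prices for evaluating Boolean functions. Luby, Sinclair and Zuckerman [6] use cutoffs to restart randomized algorithms. The pattern of slacks in section 3.3 resembles their universal sequence, and the merging of stack entries is the binary-counter technique of Bentley and Saxe [2].

## 6 Conclusion

For unknown run times that are at least linear and of degree at most $c$, we have determined the best constant in the optimality theorem for progressive sampling, asymptotically in $c$. A tuned geometric schedule is optimal to first order if every run must be completed. Cutoffs reduce the ratio from about $c/\ln c$ to about $\log_2c$, and randomization improves only the second term. A single sampler also gives a logarithmic guarantee with no polynomial bound on run time.

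Several challenges remain. Like the original theorem, our results assume that convergence is detected correctly. They use worst-case or exact run times, and do not cover run times bounded only in expectation. Finally, our lower-order terms are large and we report no experiments, so finding practical versions of these samplers is open.
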